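# HOW MUCH MUST AN EFFICIENT JACKKNIFE DELETE?

Claude

*Autonomous unpublished manuscript*

> In regression through the origin on one covariate, a suitably weighted delete-1 jackknife is known to estimate the variance of the slope as efficiently as the classical bootstrap. We determine when a jackknife can do the same for the whole dispersion matrix in a model with an intercept and $m\ge1$ covariates. The errors are i.i.d. with finite fourth moment, and the covariates are sampled from a density bounded above and below on a bounded open set. The subsamples may receive any nonnegative weights that depend only on the design. An efficient jackknife with subsamples of size $r\to\infty$ exists if and only if $r=o(r_*)$, where
> $$r_*=n^{2/3},\quad \frac{n^{3/4}}{(\log n)^{1/8}},\quad n^{7/9},\quad n^{4/5},\quad n^{9/11},\quad \frac{n^{5/6}}{(\log n)^{1/12}}$$
> for $m=1,\dots,6$, and $r_*=n^{5/6}$ for all $m\ge7$. If $r/r_*\to\infty$, the mean square error is asymptotically at least $\Lambda$ times that of the classical bootstrap, for an explicit $\Lambda\ge m+1$. A weighted delete-1 jackknife attains this bound. The same dichotomy holds for general case weights, with threshold $\sqrt n$ for the effective resample size.

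## 1. Introduction

The dispersion of a least squares estimator can be estimated by resampling the residuals or by refitting the model on subsets of the cases. The first method is the classical bootstrap of Efron (1979). The second is the jackknife, developed for regression by Miller (1974), Hinkley (1977) and Wu (1986). Liu and Singh (1992) showed that the procedures in common use have one of two asymptotic representations. Those of type E, like the classical bootstrap, are efficient when the errors are homogeneous. Those of type R, like the standard jackknife, are less efficient but remain consistent when the errors are heterogeneous.

Deleting cases does not by itself cause the loss of efficiency. For a single regressor, Liu and Singh reweighted the delete-1 jackknife so that it becomes type E. In multiple regression they extended this device only to one linear combination of the coefficients at a time. At the other extreme, Wu (1986) showed that with $k$ coefficients, his determinant-weighted jackknife on subsets of size $k$ reproduces the usual homoscedastic estimator exactly. A closely related identity appears in work on volume sampling [Dereziński and Warmuth (2018)]. So some jackknife is efficient for the whole matrix, but that one discards nearly all of the data in every refit.

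This paper asks how much of the data an efficient jackknife can keep. Earlier comparisons concern particular families of procedures. Shao and Wu (1987) studied the robustness of three kinds of jackknife, and Bose and Chatterjee (2002) computed second order terms for a range of generalized bootstraps and jackknives. Buja et al. (2019) gave smoothness arguments suggesting that smaller resamples yield more stable standard errors. We know of no earlier efficiency bound that covers all ways of choosing and weighting the subsamples.

We find a sharp threshold for continuously distributed random covariates [condition (2.1)] and nonnegative weights that depend only on the design. In straight line regression, a jackknife can be of type E exactly when it keeps $o(n^{2/3})$ observations. The exponent increases with the number of covariates until there are six, and then stays at $5/6$. When the subsamples are of larger order than the threshold, deleting many observations at a time achieves nothing that cannot be achieved by deleting one. The loss of efficiency is then a factor of at least $k$.

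Section 2 treats weighted jackknives. Section 3 extends the results to arbitrary nonnegative case weights, where the threshold is expressed through the information in a resample.

## 2. Type E jackknives in multiple linear regression

Consider the model
$$Y_i=x_i'\beta+e_i,\qquad x_i=(1,z_i')',\qquad i=1,\dots,n,$$
where $z_i\in\mathbb R^m$, $m\ge1$ is fixed and $k=m+1$. The errors are i.i.d. and independent of the design. They have mean $0$ and variance $\sigma^2$, and $\gamma=\operatorname{Var}(e_1^2)\in(0,\infty)$. We assume throughout that

**(2.1)** the $z_i$ are i.i.d., with a density that vanishes outside a bounded open set $\mathcal D$ and is bounded away from $0$ and $\infty$ on $\mathcal D$.

All results are conditional on the design and hold for almost every design sequence.

Let $X$ be the design matrix and $L_n=X'X$. The least squares estimator $\hat\beta$ has dispersion matrix $v_n=\sigma^2L_n^{-1}$. If $S\subset\{1,\dots,n\}$ and $L_S=\sum_{i\in S}x_ix_i'$ is nonsingular, let $\hat\beta_S$ be the least squares estimator computed from $S$. A *weighted jackknife* is an estimator
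$$V=\sum_S\omega_S(\hat\beta_S-\hat\beta)(\hat\beta_S-\hat\beta)',\tag{2.2}$$
where the $\omega_S\ge0$ are arbitrary functions of the design. It *retains at least $r$* observations if $\omega_S=0$ whenever $|S|<r$. It *retains exactly $r$* if $\omega_S=0$ whenever $|S|\neq r$. The following procedures have this form.

2.1. *The standard jackknife* [Miller (1974)]. Each $S$ of size $n-1$ has weight $(n-1)/n$. This procedure is of type R.

2.2. *The inverse-leverage jackknife* [Liu and Singh (1992)]. For a single regressor and no intercept, the subsample omitting $i$ has weight $(n-1)L_n/(n^2x_i^2)$. This procedure is of type E.

2.3. *The determinant-weighted jackknife* [Wu (1986)]. Each $S$ of size $r$ has weight $\binom{n-k}{r-k+1}^{-1}\det L_S/\det L_n$. This procedure is of type R for $r=n-1$ and of type E for $r=k$.

Write $\|\cdot\|$ for the Frobenius norm. We measure the performance of $V$ by
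$$\mathrm{ARE}(V)=\frac{n}{k\gamma}\,E\big\|L_n^{1/2}(V-v_n)L_n^{1/2}\big\|^2 .$$
This criterion is invariant under reparametrization and tends to $1$ for the classical bootstrap. As in Liu and Singh (1992), larger values are worse. We say that $V$ is of *type E* if
$$L_n^{1/2}(V-v_n)L_n^{1/2}=\frac1n\sum_{i=1}^n(e_i^2-\sigma^2)\,I+R_n,\qquad E\|R_n\|^2=o(n^{-1}).\tag{2.3}$$
By Lemma 1 below, this is equivalent to $\mathrm{ARE}(V)\to1$.

Liu and Singh state their representations with remainder $O_p(n^{-1})$. For normal errors that implies (2.3), since Gaussian quadratic forms that tend to zero in probability do so in mean square. Our impossibility results therefore apply to their formulation too. Our constructions are claimed to be of type E only in the sense of (2.3).

Let $\Sigma=Ex_1x_1'$, and let $\theta$ be the unit vector in the direction of $\Sigma^{-1/2}x_1$. Define
$$F(\Gamma)=2\operatorname{tr}\Gamma-E(\theta'\Gamma\theta)_+^2,\qquad \Lambda=k^{-1}\sup_\Gamma F(\Gamma),$$
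where $\Gamma$ ranges over the symmetric $k\times k$ matrices. The critical size $r_*$ is defined as follows.

| $m$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $r_*$ | $n^{2/3}$ | $n^{3/4}(\log n)^{-1/8}$ | $n^{7/9}$ | $n^{4/5}$ | $n^{9/11}$ | $n^{5/6}(\log n)^{-1/12}$ | $n^{5/6}$ |

**THEOREM 1 (Deleting one observation).** *Assume (2.1). Then $k\le\Lambda<\infty$, and $\Lambda=k$ if and only if $E\theta\theta'=I/k$. There is a weighted jackknife retaining exactly $n-1$ observations for which $\mathrm{ARE}(V)\to\Lambda$.*

**THEOREM 2 (The threshold).** *Assume (2.1), and let $r=r_n\to\infty$ be integers.*

(i) *If $r/r_*\to0$, there is a type E weighted jackknife retaining exactly $r$ observations. It can be chosen unbiased for all large $n$.*

(ii) *If $r/r_*$ does not tend to $0$, no weighted jackknife retaining at least $r$ observations is of type E.*

(iii) *If $r/r_*\to\infty$, every weighted jackknife retaining at least $r$ observations has $\liminf\mathrm{ARE}(V)\ge\Lambda$.*

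Some comments may help before the proofs. Theorems 1 and 2(iii) identify $\Lambda$ as the best value available to a jackknife that deletes at most half of the data, or at most 99% of it, or that keeps at least $n^{0.9}$ observations. The standard jackknife has limiting value $E(x_1'\Sigma^{-1}x_1)^2/k$. For a straight line with a uniform covariate this is $2.4$, while $\Lambda\approx2.354$. In that example, no choice of weights gains more than about 2% as long as the subsample sizes are of larger order than $n^{2/3}$. With subsamples of smaller order, the entire loss can be recovered.

Here is an informal explanation. In a well-balanced subsample, the error $e_i$ moves $\hat\beta_S-\hat\beta$ essentially in the single direction $L_n^{-1}x_i$. The coefficient of $e_i^2$ in $V$ then has rank one, whereas (2.3) requires full rank.

To escape this, the subsample must crowd around a hyperplane $u'x=0$. The fit can then move only in the direction $u$, whichever outlying observation moves it. Averaging over $u$ restores full rank. However, the crowded observations add noise of their own, through their mean and through their slope across the hyperplane. The threshold $r_*$ is the size at which these two noise terms can no longer both be negligible.

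To make this precise, define for $q=1,3$
$$\varphi_q(\delta)=\begin{cases}\delta^{m/2-q},&m<2q,\\ (\log 1/\delta)^{1/2},&m=2q,\\ 1,&m>2q.\end{cases}$$
The table says that $\delta_*=r_*/n$ satisfies
$$\delta_*^6\,\varphi_1(\delta_*)\,\varphi_3(\delta_*)\asymp n^{-1}.\tag{2.4}$$

In the proofs, $c$ and $C$ are positive constants that do not depend on $n$ or on the subsample, and $n$ is large. The symbol $\preceq$ denotes the semidefinite order. For $g\in\mathbb R^n$, the vector $1_Sg$ is $g$ with its coordinates outside $S$ set to zero.

By invariance we may take $\Sigma=I$. For each $n$ we also center and standardize the $z_i$ by their sample moments, so that
$$L_n=nI.$$
This is an affine change of the covariates that tends to the identity. Put $\theta_i=x_i/|x_i|$.

We have $\hat\beta_S-\hat\beta=A_Se$, where
$$A_S=B_S-X'/n,\qquad B_S=L_S^{-1}X'\operatorname{diag}(1_S).$$
Hence the $(a,b)$ entry of $nV$ is $e'Q^{ab}e$ for a symmetric $n\times n$ matrix $Q^{ab}$. Let $K_i$ be the $k\times k$ matrix with entries $nQ^{ab}_{ii}$, and let $\bar K=n^{-1}\sum_iK_i$. If $A_{S,i}$ is the $i$th column of $A_S$, then
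$$K_i=n^2\sum_S\omega_SA_{S,i}A_{S,i}'\succeq0 .$$

**LEMMA 1.** *We have*
$$k\gamma\,\mathrm{ARE}(V)=n\sigma^4\|\bar K-I\|^2+\frac\gamma n\sum_i\|K_i\|^2+2n\sigma^4\sum_{a,b}\sum_{i\ne j}(Q^{ab}_{ij})^2.\tag{2.5}$$
*If $\mathrm{ARE}(V)$ is bounded, then $\bar K\to I$ and $\|Q^{ab}\|=O(n^{-1/2})$. Each of (2.3) and $\mathrm{ARE}(V)\to1$ is equivalent to*
$$\bar K-I=o(n^{-1/2}),\qquad \|Q^{ab}-I_{ab}I_n/n\|=o(n^{-1/2})\quad\text{for all }a,b.\tag{2.6}$$

PROOF. For symmetric $Q$, the form $e'Qe$ has mean $\sigma^2\operatorname{tr}Q$ and variance $\gamma\sum_iQ_{ii}^2+2\sigma^4\sum_{i\ne j}Q_{ij}^2$. This gives (2.5) and the second assertion. Applied to $Q^{ab}-I_{ab}I_n/n$, it shows that (2.3) and (2.6) are equivalent. Finally, if $\bar K\to I$, then
$$n^{-1}\sum_i\|K_i\|^2=k+n^{-1}\sum_i\|K_i-I\|^2+o(1).$$
Together with (2.5), this gives the remaining equivalence. □

PROOF OF THEOREM 1. The function $F$ is concave and differentiable. Let $\Gamma\ne0$. If $P(\theta'\Gamma\theta>0)>0$, then $F(t\Gamma)\to-\infty$ as $t\to\infty$. Otherwise $\operatorname{tr}\Gamma=Ex_1'\Gamma x_1<0$, because a nonzero polynomial cannot vanish almost everywhere on $\mathcal D$. Again $F(t\Gamma)\to-\infty$. Thus $F$ has bounded upper level sets and attains its maximum.

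Since $F(kI)=k^2$, we have $\Lambda\ge k$. Equality holds exactly when the gradient $2I-2kE\theta\theta'$ at $kI$ vanishes.

Let $F_n$ be $F$ with the expectation replaced by the average over the $\theta_i$. These concave functions converge to $F$ locally uniformly. They therefore have bounded maximizers $\Gamma_n$, and $F_n(\Gamma_n)\to k\Lambda$. Put $w_i=(\theta_i'\Gamma_n\theta_i)_+$. Stationarity gives
$$n^{-1}\sum_iw_i\theta_i\theta_i'=I,\qquad\text{and hence}\qquad n^{-1}\sum_iw_i^2=\operatorname{tr}\Gamma_n=F_n(\Gamma_n).$$

Give the subsample omitting $i$ the weight $w_i(1-|x_i|^2/n)^2/|x_i|^2$. By the usual deletion formula,
$$nV=n^{-1}\sum_iw_i\theta_i\theta_i'\,\hat e_i^2,\qquad \hat e=(I_n-XX'/n)e .$$
Replacing $\hat e$ by $e$ changes each $Q^{ab}$ by a matrix of rank at most $2k$ and operator norm $O(n^{-1})$. So (2.5) gives $k\,\mathrm{ARE}(V)=n^{-1}\sum w_i^2+o(1)\to k\Lambda$. □

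The proof of Theorem 2 uses three properties of the design.

**LEMMA 2.** *Almost surely, the following hold for all large $n$.*

(a) *For a fixed power of two $H$, we have $1\le|x_i|\le H$. For all unit vectors $u$ and all $h\ge n^{-2/5}$,*
$$\#\{i:|u'x_i|\le h\}\le Cnh .$$

(b) *For $q=1,3$ and $\delta_*\le\delta\le1/2$,*
$$\sum_{i\ne j}(\delta+|z_i-z_j|)^{-2q}\le Cn^2\varphi_q(\delta)^2 .$$

(c) *There are a set $G\subset\{1,\dots,n\}$ and a function $\chi_n\ge0$ such that*
$$\Big|\sum_{i\in G,\ z_i\in Z}g(z_i)-n\int_Zg\chi_n\Big|\le C\sqrt{n\log n}$$
*for every slab $Z$ between parallel hyperplanes and every polynomial $g$ of degree at most $2$ with coefficients in $[-1,1]$. The $\chi_n$ are uniformly Lipschitz, have uniformly bounded supports, and converge uniformly to a function that is positive on $\mathcal D$.*

PROOF. The standardizing maps tend to the identity, so it suffices to argue before standardization. We use the following consequence of the inequality of Vapnik and Chervonenkis (1971). Uniformly over a class of sets of finite VC dimension, the counts in an i.i.d. sample differ from their expectations by $O(\sqrt{n\log n})$ almost surely. Since $P(|u'x_1|\le h)\le Ch$ uniformly in $u$, this gives (a).

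For (c), let $\pi$ be the design density and take $\chi(z)=c\operatorname{dist}(z,\mathcal D^c)\le\pi(z)$. Put each $i$ in $G$ independently with probability $\chi(z_i)/\pi(z_i)$. Apply the VC bound to the marked sample, writing $g$ as an integral of indicators of its level sets. By Fubini's theorem, a suitable $G$ exists for almost every design. Let $\chi_n$ be the image of the density $\chi$ under standardization.

If $m>2q$, then $E|z_1-z_2|^{-2q}<\infty$, and (b) follows from the strong law for U-statistics with integrable kernels [Hoeffding (1961)].

Suppose that $m\le2q$, so that $m\le6$. Let $\Pi_n(t)$ count the pairs at distance at most $t$. It has mean $O(n^2t^m)$ and variance $O(n^2t^m+n^3t^{2m})$. For $t\ge\delta_*$ we have $n^2t^m\ge n/\log n$, so
$$P\{\Pi_n(t)>Cn^2t^m\}=O(n^{-1}\log n).$$
Sum over the $O(\log n)$ relevant dyadic $t$ and over $n=2^j$. The Borel–Cantelli lemma and monotonicity in $n$ and $t$ show that eventually $\Pi_n(t)\le Cn^2t^m$ for all $t\ge\delta_*$. Summing over dyadic ranges of distance gives (b). □

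For a $k\times n$ matrix $A$ with columns $A_i$, define its *deflection*
$$D(A)=\sum_i\{|A_i|^2-(\theta_i'A_i)^2\}.$$
It measures how far the errors $e_i$ move the fit in directions other than $x_i$. Let $P$ be the orthogonal projection of $\mathbb R^n$ onto the vectors $(g(z_i))_{i\le n}$ with $g$ a polynomial of degree at most $3$. We state the next lemma for general case weights, for use in Section 3.

**LEMMA 3.** *Let $W$ be a nonnegative diagonal matrix such that $L_W=X'WX$ has eigenvalues $0<\lambda_1\le\dots\le\lambda_k$. Put $B=L_W^{-1}X'W$, $A=B-X'/n$ and $\varepsilon=1-\lambda_1/\lambda_k$. Then*
$$D(A)\le\varepsilon^2\|B\|^2,\qquad \varepsilon^2\le Cn\|AP\|^2 .$$

PROOF. The columns $A_i$ and $B_i$ differ by a multiple of $x_i$, and $L_WB_i$ is a multiple of $x_i$. So the distance from $A_i$ to the line through $x_i$ is at most $|B_i-L_WB_i/\lambda_k|\le\varepsilon|B_i|$. This proves the first inequality.

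Let $u,\tilde u$ be unit eigenvectors for $\lambda_1,\lambda_k$. Put $\ell_i=u'x_i$ and $\tilde\ell_i=\tilde u'x_i$. By Lemma 2(a), $\mu=n^{-1}\sum\ell_i^2\tilde\ell_i^2\ge c$. The vectors $g=(\ell_i\tilde\ell_i^2)$ and $\tilde g=(\ell_i^2\tilde\ell_i)$ lie in the range of $P$ and have length $O(\sqrt n)$. With $\mu_W=\sum W_{ii}\ell_i^2\tilde\ell_i^2$,
$$u'Ag=\mu_W/\lambda_1-\mu,\qquad \tilde u'A\tilde g=\mu_W/\lambda_k-\mu .$$
Hence $\mu\varepsilon=(\lambda_1/\lambda_k)u'Ag-\tilde u'A\tilde g\le C\sqrt n\,\|AP\|$. □

The main step in the lower bound is to control the deflection of all large subsamples by one quadratic form.

**LEMMA 4.** *Fix $t_0>0$. There is an $n\times n$ matrix $T\succeq0$ with $\|T\|=O(1)$ and $\operatorname{tr}T=o(\sqrt n)$ such that*
$$D(A_S)\le C\,\frac{r_*}{|S|}\,\sqrt n\,\operatorname{tr}(A_STA_S')\tag{2.7}$$
*whenever $|S|\ge t_0r_*$ and $L_S$ is nonsingular.*

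PROOF. By Lemma 2(a), we can choose a power of two $\delta\asymp\delta_*$ such that each set $\{i:|u'x_i|\le\delta\}$, $|u|=1$, has at most $t_0r_*/2$ elements. Put $h_0=\delta$ if $m\le5$, and $h_0=n^{-1/(2m)}$ if $m\ge6$. Below, $h$ runs over the powers of two in $[h_0,H]$.

Partition $\mathbb R^m$ into cubes of side $h$. Let $P_h$ be the orthogonal projection onto the vectors $(g(z_i))$ with $g$ affine on each cube. Its rank is at most $Ch^{-m}$. Define
$$T=P+\sum_h\tau_hh^{m/2}P_h,\qquad \tau_h=\frac1{1+\log_2(h/h_0)}+\frac1{\sqrt{\log n}}+1\{h=H\}.$$
Since $\operatorname{tr}(P_hP_{h'})\le C\max(h,h')^{-m}$,
$$\|T-P\|^2\le C\sum_{h\le h'}\tau_h\tau_{h'}(h/h')^{m/2}\le C\sum_h\tau_h^2=O(1).$$
Also $\operatorname{tr}T\le Ch_0^{-m/2}=o(\sqrt n)$.

Fix $S$ and use the notation of Lemma 3 with $W=\operatorname{diag}(1_S)$. Here $\|B\|^2=\operatorname{tr}L_S^{-1}\le k/\lambda_1$, and $\lambda_k\ge|S|$ because of the intercept. If $\varepsilon\le1/2$, Lemma 3 gives $D(A)\le C(n/|S|)\|AP\|^2$. This implies (2.7), since $r_*\ge\sqrt n$ and $P\preceq T$.

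Now let $\varepsilon>1/2$. Then $\operatorname{tr}(X'TX)/n^2\le C/n\le C\|AP\|^2$ by Lemma 3. Consequently $\operatorname{tr}(BTB')\le C\operatorname{tr}(ATA')$. As $D(A)\le k/\lambda_1$, it suffices to prove
$$\operatorname{tr}(BTB')\ge\frac{c|S|}{\lambda_1r_*\sqrt n}.\tag{2.8}$$

Let $u$ be a unit eigenvector for $\lambda_1$, let $\ell=Xu$, and write $|g|_T^2=g'Tg$. We have $B'u=1_S\ell/\lambda_1$. We also have $B'y=1_S$, where $y$ is the first column of $L_S$ and $|y|\le C|S|$. Each identity gives a lower bound for $\operatorname{tr}(BTB')$. Their geometric mean is
$$\operatorname{tr}(BTB')\ge\frac{c\,|1_S|_T\,|1_S\ell|_T}{\lambda_1|S|}.\tag{2.9}$$

At least half of the points of $S$ have $|\ell_i|>\delta$. Since $\sum_j(4j^2)^{-1}<1/2$, there is a $j\ge1$ with $\Delta=2^j\delta\le H$ such that
$$S'=\{i\in S:\Delta/2<|\ell_i|\le\Delta\}\quad\text{satisfies}\quad|S'|\ge|S|/(4j^2).$$

For $h\ge\Delta$, let $U$ consist of all indices whose cube of side $h$ contains a point of $S'$. On $U$ we have $|\ell_i|\le Ch$, so $|U|\le Cnh$. The vectors $1_U$ and $1_U\ell$ lie in the range of $P_h$. Projecting on them gives
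$$|P_h1_S|^2\ge\frac{c|S'|^2}{nh},\qquad |P_h(1_S\ell)|^2\ge\frac{c|S'|^2\Delta^4}{nh^3}.$$
Therefore
$$|1_S|_T\,|1_S\ell|_T\ge\frac{c|S'|^2\Delta^2}{n}(J_1J_3)^{1/2},\qquad J_q=\sum_{h\ge\Delta}\tau_hh^{m/2-q}.$$

We claim that $J_q\ge cj^{-1}2^{-j(q-m/2)_+}\varphi_q(\delta)$. If $m<2q$, then $h_0=\delta$, and we keep only the term $h=\Delta$. If $m>2q$, we keep only $h=H$. If $m=2q$, every term is at least $(\log n)^{-1/2}$. There are at least $c(\log n)/j$ terms, because $\log(H/h_0)\asymp\log n$ and $M-j+1\ge M/j$ for $1\le j\le M=\log_2(H/\delta)$. This proves the claim.

Since $(1-m/2)_++(3-m/2)_+\le3$, we obtain from (2.4)
$$|1_S|_T\,|1_S\ell|_T\ge c\,j^{-5}2^{j/2}\,\frac{|S|^2\delta^2}{n}\{\varphi_1(\delta)\varphi_3(\delta)\}^{1/2}\ge\frac{c|S|^2}{r_*\sqrt n}.$$
With (2.9), this proves (2.8). □

PROOF OF THEOREM 2(ii) AND (iii). Passing to a subsequence, assume that $r\ge t_0r_*$. Put
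$$w_i=\theta_i'K_i\theta_i\ge0,\qquad t_i=\operatorname{tr}K_i-w_i\ge0,\qquad Q=\sum_aQ^{aa}=n\sum_S\omega_SA_S'A_S .$$
Multiply (2.7) by $n\omega_S$ and sum over $S$. This gives
$$\frac1n\sum_it_i\le C\,\frac{r_*}{r}\,\sqrt n\,\operatorname{tr}(QT).\tag{2.10}$$

(ii) Suppose that $V$ is of type E. By (2.6), the left side of (2.10) tends to $k-1>0$. But (2.6) also gives
$$\sqrt n\operatorname{tr}(QT)=kn^{-1/2}\operatorname{tr}T+o(1)\|T\|\to0,$$
a contradiction.

(iii) It suffices to consider a subsequence along which $\mathrm{ARE}(V)$ is bounded. Then $\bar K\to I$ and $\sqrt n\operatorname{tr}(QT)=O(1)$ by Lemma 1. So (2.10) gives $n^{-1}\sum t_i\to0$. Since $K_i\succeq0$,
$$\|K_i-w_i\theta_i\theta_i'\|\le t_i+2(w_it_i)^{1/2}.$$
The average of the $w_i$ is at most $\operatorname{tr}\bar K$. The Cauchy–Schwarz inequality thus yields $n^{-1}\sum w_i\theta_i\theta_i'\to I$.

For $w\ge0$ and real $y$ we have $w^2\ge2wy-y_+^2$. Hence, for every symmetric $\Gamma$, (2.5) gives
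$$k\,\mathrm{ARE}(V)\ge\frac1n\sum_iw_i^2\ge\frac2n\sum_iw_i\theta_i'\Gamma\theta_i-\frac1n\sum_i(\theta_i'\Gamma\theta_i)_+^2\longrightarrow F(\Gamma).$$
Now maximize over $\Gamma$. □

Part (i) comes from the following construction. In it, $\delta$ is the width of a slab around a random hyperplane, and $s$ is the information carried by the observations outside the slab.

**LEMMA 5.** *Suppose that $s\to\infty$, that $\delta_*\le\delta\to0$, and that the six quantities*
$$\frac sr,\quad \frac{r\delta^2}{s},\quad \frac r{n\delta},\quad \frac rs\sqrt{\frac{\log n}n},\quad \frac{s\,\varphi_1(\delta)}{\sqrt n},\quad \frac{r^2\delta^4\varphi_3(\delta)}{s\sqrt n}\tag{2.11}$$
*tend to $0$. Then there is a type E weighted jackknife that retains exactly $r$ observations and is unbiased for large $n$. All its subsamples satisfy $\operatorname{tr}L_S^{-1}\le C/s$.*

PROOF. Choose $\kappa\to0$ with $\kappa>\delta$, so slowly that the quantities (2.11) still tend to $0$ after multiplication by $\kappa^{-8}$. In particular, $s=o(\kappa^8\sqrt n)$.

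Let $\mathcal O$ be the open set of unit vectors $u\in\mathbb R^k$ for which the hyperplane $\{z:u'(1,z')'=0\}$ meets $\mathcal D$. Call a law on the unit sphere *admissible* if it has a bounded density with compact support in $\mathcal O$. We fix such a law in Steps 1–4. In those steps, probabilities refer only to the choice of the subsample.

*Step 1: The subsample.* Draw $u$ from the admissible law and, independently, $\eta$ uniformly from $[1,2]$. Put
$$\ell=Xu,\qquad Z=\{i:\eta|\ell_i|\le\delta\}.$$
Let $(u,U)$ be an orthogonal matrix and put $y_i=U'x_i$. With $G$ from Lemma 2(c), we have, uniformly in $u$ and $\eta$,
$$|G\cap Z|\asymp n\delta,\qquad \sum_{G\cap Z}y_iy_i'\succeq cn\delta I,\qquad \Big|\sum_{G\cap Z}\ell_iy_i\Big|\le C\big(n\delta^3+\delta\sqrt{n\log n}\big).\tag{2.12}$$

To see this, note that by compactness the hyperplane passes through the center of a ball of fixed radius on which $\chi_n\ge c$. If $w$ is a unit vector orthogonal to $u$, the affine function $w'x$ does not vanish identically on the hyperplane. By compactness again, the integral of $(w'x)^2\chi_n$ over the slab is at least $c\delta$. Lemma 2(a) and (c) now give the first two assertions.

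For the third, reflect in the hyperplane. This reverses the sign of $u'x$ and changes $x\chi_n$ by $O(\delta)$ within the slab. So the integral of $(u'x)x\chi_n$ over the slab is $O(\delta^3)$. To pass from the integral to the sum, use Lemma 2(c) and the identity
$$\ell\,1\{|\ell|\le h\}=\int_0^h\big[1\{t<\ell\le h\}-1\{-h\le\ell<-t\}\big]\,dt .$$

Next form $S_2$ by including each $i$ with $|\ell_i|>\kappa$ independently, with probability $s/(n\ell_i^2)$. If $|S_2|\le r/2$, let $S_1$ be a simple random sample of size $r-|S_2|$ from $G\cap Z$. This is possible because $r=o(n\delta)$. Otherwise let $S_1$ be empty. The two sets are disjoint, and we put $S=S_1\cup S_2$. Given $(u,\eta,S_2)$, the inclusion probabilities for $S_1$ are at most $p=Cr/(n\delta)\le1$.

*Step 2: The refitted estimator.* In the basis $(u,U)$, the blocks of $L_S$ are
$$L_{11}=\sum_S\ell_i^2,\qquad L_{21}=\sum_S\ell_iy_i,\qquad L_{22}=\sum_Sy_iy_i'.$$
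We claim that, for some $\epsilon_n\to0$, the event
$$\mathcal G=\big\{|S_2|\le r/2,\ \ |L_{11}/s-1|\le\epsilon_n,\ \ |L_{21}|\le s/\kappa^2,\ \ L_{22}\succeq crI\big\}$$
has probability tending to $1$. We check the four conditions in turn.

First, $E|S_2|\le s/\kappa^2=o(r)$. Second, given $u$, the sum $\sum_{S_2}\ell_i^2$ has mean $s\{1-O(\kappa)\}$ and variance $O(s)$, while $\sum_{S_1}\ell_i^2\le r\delta^2=o(s)$.

Third, $E\sum_{S_2}|\ell_iy_i|\le Cs/\kappa$. By (2.12), the conditional mean of $\sum_{S_1}\ell_iy_i$ is $O(r\delta^2+r\sqrt{(\log n)/n})=o(s)$. Its conditional variance is $O(r\delta^2)=o(s)$.

Fourth, when $|S_2|\le r/2$, the set $S_1$ is a sample of size at least $r/2\to\infty$. It is drawn from a bounded population in which the mean of $y_iy_i'$ is at least $cI$. The claim follows from the inequalities of Markov and Chebyshev.

On $\mathcal G$ we have $|S|=r$. Put $\zeta=L_{22}^{-1}L_{21}$. Then $|\zeta|\le Cs/(r\kappa^2)\to0$ and $L_{11}-L_{21}'\zeta=s\{1+o(1)\}$. Block inversion gives
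$$L_S^{-1}=\frac{(u-U\zeta)(u-U\zeta)'}{L_{11}-L_{21}'\zeta}+UL_{22}^{-1}U'.$$
Hence $\operatorname{tr}L_S^{-1}\le C/s$, and
$$L_S^{-1}x_i=\{u+o(1)\}\,\ell_i/s+Rx_i,\qquad\|R\|\le C/(r\kappa^2).\tag{2.13}$$
The $o(1)$ term and the matrix $R$ do not depend on $i$, and the bounds are uniform on $\mathcal G$.

*Step 3: Second moment bounds.* For a random vector $f\in\mathbb R^n$, put $N(f)=\|Eff'\|^{1/2}$. If $(\tilde f,\tilde g)$ is an independent copy of $(f,g)$, then $\|Efg'\|^2=E(f'\tilde f)(g'\tilde g)$. The Cauchy–Schwarz inequality gives
$$\|Efg'\|\le N(f)N(g),\tag{2.14}$$
and so $N$ obeys the triangle inequality.

The Frobenius norm is monotone on nonnegative definite matrices. Thus multiplying $f$ by a random scalar bounded by $C$ multiplies $N(f)$ by at most $C$. The same is true of coordinatewise multiplication by a nonrandom vector with entries bounded by $C$.

We first show that
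$$N^2(1_Z)\le C\{\sqrt n\,\delta+n\delta^2\varphi_1(\delta)\},\qquad N^2(1_Z\ell)\le C\{\sqrt n\,\delta^3+n\delta^6\varphi_3(\delta)\}.\tag{2.15}$$
The density of $\xi=\eta u$ is bounded by a multiple of the standard normal density on $\mathbb R^k$. By monotonicity we may therefore take $\xi$ standard normal and replace $\ell_i$ by $\xi_i=\xi'x_i$. Since $|x_i|\ge1$, we have $P(|\xi_i|\le\delta)\le C\delta$. The diagonal entries thus give the first terms in (2.15).

For $i\ne j$, put $d_{ij}=|z_i-z_j|$. The covariance matrix of $(\xi_i,\xi_j)$ has bounded entries and determinant at least $d_{ij}^2$. Its inverse has norm at most $C/d_{ij}^2$. So the joint density $\psi$ satisfies $\psi\le C/d_{ij}$ and $|\partial_1\partial_2\psi|\le C/d_{ij}^3$. It follows that
$$P(i,j\in Z)\le C\min(\delta,\delta^2/d_{ij})\le C\delta^2/(\delta+d_{ij}).$$
In the integral of $ab\,\psi(a,b)$ over $[-\delta,\delta]^2$, oddness allows us to replace $\psi(a,b)$ by $\psi(a,b)-\psi(a,0)-\psi(0,b)+\psi(0,0)$. Hence
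$$|E\,\xi_i\xi_j1\{i,j\in Z\}|\le C\min(\delta^3,\delta^6/d_{ij}^3)\le C\delta^6/(\delta+d_{ij})^3 .$$
Squaring, summing and applying Lemma 2(b) proves (2.15).

If $g$ is supported on $G\cap Z$ and determined by $(u,\eta)$, simple random sampling gives
$$E\{(1_{S_1}g)(1_{S_1}g)'\mid u,\eta,S_2\}\preceq p^2gg'+p\operatorname{diag}(g_i^2).$$
Since $G$ is nonrandom, (2.15) now yields
$$N^2(1_{S_1})\le C\Big\{\frac r{\sqrt n}+\frac{r^2\varphi_1(\delta)}n\Big\},\qquad N^2(1_{S_1}\ell)\le C\Big\{\frac{r\delta^2}{\sqrt n}+\frac{r^2\delta^4\varphi_3(\delta)}n\Big\}.\tag{2.16}$$
The inclusions in $S_2$ are independent given $u$, with probabilities at most $s/(n\kappa^2)$. So
$$N^2(1_{S_2})\le Cs/(\kappa^4\sqrt n).\tag{2.17}$$

The main term will be $f=1_{S_2}\ell/\sqrt s$. It satisfies
$$E(f_i^2\mid u)=n^{-1}1\{|\ell_i|>\kappa\},\qquad E(|f_if_j|\mid u)\le s/(n\kappa)^2\quad(i\ne j).$$
A matrix with entries bounded by $s/(n\kappa)^2$ has norm $o(n^{-1/2})$. Also $P(|\ell_i|\le\kappa)\le C\kappa$ uniformly in $i$. With $M=Euu'$, we conclude that
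$$N^2(f)=O(n^{-1/2}),\qquad\|E(u_au_bff')-M_{ab}I_n/n\|=o(n^{-1/2}).\tag{2.18}$$

Finally, the diagonal entries of $E(1_{\mathcal G^c}ff')$ are at most $1/n$. Their sum tends to $0$, because $E|f|^4=O(1)$ and $P(\mathcal G^c)\to0$. Thus $N^2(1_{\mathcal G^c}f)=o(n^{-1/2})$.

*Step 4: The jackknife for one admissible law.* Define
$$V=(s/n)\,E\{1_{\mathcal G}(\hat\beta_S-\hat\beta)(\hat\beta_S-\hat\beta)'\}.$$
This has the form (2.2) and retains exactly $r$ observations. Let $f_a^*\in\mathbb R^n$ be the $a$th row of $\sqrt s\,A_S$ on $\mathcal G$, and zero off $\mathcal G$. Then $Q^{ab}$ is the symmetric part of $Ef_a^*f_b^{*\prime}$. By (2.13),
$$\begin{aligned}N(f_a^*-u_af)\le{}&N(1_{\mathcal G^c}f)+o(1)N(f)+\frac C{\sqrt s}N(1_{S_1}\ell)\\&+\frac{C\sqrt s}{r\kappa^2}\{N(1_{S_1})+N(1_{S_2})\}+\sqrt{s/n}.\end{aligned}$$
The last term comes from $X'/n$. By Step 3 and (2.11), every term on the right is $o(n^{-1/4})$. So (2.14) and (2.18) give
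$$\|Q^{ab}-M_{ab}I_n/n\|=o(n^{-1/2}),\qquad\text{and hence}\qquad\bar K\to M.\tag{2.19}$$

*Step 5: Mixing admissible laws.* Let $\mathcal C$ be the convex cone generated by the matrices $M$ of all admissible laws. We show that $I$ is an interior point of $\mathcal C$. The argument uses a population form of the Cauchy–Binet formula, the formula that underlies Wu's (1986) identity.

If $I$ were not interior, there would be a symmetric $\Gamma\ne0$ with $\operatorname{tr}\Gamma\le0$ and $u'\Gamma u\ge0$ on $\mathcal O$. Take $m$ independent points $\tilde x_1,\dots,\tilde x_m$ from the design distribution, and define the vector $d$ by
$$d'y=\det(y,\tilde x_1,\dots,\tilde x_m).$$
Then $d/|d|\in\mathcal O$ almost surely. Since $\Sigma=I$, expanding the determinant gives $Edd'=m!\,I$. Thus $d'\Gamma d\ge0$ has mean $m!\operatorname{tr}\Gamma\le0$, and so it vanishes almost surely. Being a polynomial in the covariates, it vanishes identically. Every hyperplane of $\mathbb R^m$ is spanned by $m$ points, so $u'\Gamma u=0$ on a dense subset of the sphere. This contradicts $\Gamma\ne0$.

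It follows that $I=\sum_j\alpha_jM_j$ with all $\alpha_j>0$, for finitely many admissible laws whose matrices $M_j$ span the symmetric matrices. Let $V_j$ be the corresponding jackknives, with matrices $\bar K^{(j)}\to M_j$. We can choose $\alpha_{jn}\to\alpha_j$ so that $\sum_j\alpha_{jn}\bar K^{(j)}=I$ for large $n$. Then $V=\sum_j\alpha_{jn}V_j$ is an unbiased weighted jackknife, and it satisfies (2.6) by (2.19). □

PROOF OF THEOREM 2(i). Take $\delta=\delta_*$. Put $t=r/r_*\to0$ and $s_*=\sqrt n/\varphi_1(\delta)$. Then $s_*\to\infty$ and $s_*=o(r_*)$. Since $r\to\infty$, we can choose $s$ with
$$\max(1,ts_*)=o(s),\qquad s=o\{\min(r,s_*)\}.$$
The first, third and fifth quantities in (2.11) then tend to $0$. For the others, use (2.4) together with $\varphi_1(\delta)\le\varphi_3(\delta)$ and $\delta\varphi_1(\delta)\sqrt{\log n}\to0$. These give
$$r\delta^2\le Cts_*,\qquad r\sqrt{(\log n)/n}\le ts_*,\qquad r^2\delta^4\varphi_3(\delta)/\sqrt n\le Ct^2s_* .$$
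Each right side is $o(s)$, so Lemma 5 applies. □

## 3. Extension to general reweighting procedures

The paired bootstrap and the generalized bootstraps of Bose and Chatterjee (2002) give the cases weights other than $0$ and $1$. To cover such schemes, let $W$ range over the nonnegative diagonal matrices with $X'WX$ nonsingular, and put $\hat\beta_W=(X'WX)^{-1}X'WY$. A *reweighting procedure* is an estimator
$$V=\int(\hat\beta_W-\hat\beta)(\hat\beta_W-\hat\beta)'\,\omega(dW),\tag{3.1}$$
where $\omega$ is a finite measure that depends only on the design. The weights need not be exchangeable.

Counting the retained observations is no longer meaningful, since a deleted case can be given a tiny positive weight instead. We measure the information in a resample.

**DEFINITION.** The *effective size* of $W$ is
$$\rho(W)=\frac{nk\sigma^2}{E|X(\hat\beta_W-\beta)|^2}.$$

The full sample has effective size $n$. A subsample with $L_S=(r/n)L_n$ has effective size $r$.

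**THEOREM 3 (The threshold for effective size).** *Assume (2.1). Consider the reweighting procedures with $\rho(W)\ge\rho_n$ for $\omega$-almost every $W$.*

(i) *If $\rho_n/\sqrt n\to0$, one of them is of type E. It can be taken to be a weighted jackknife.*

(ii) *If $\rho_n/\sqrt n$ does not tend to $0$, none of them is of type E.*

(iii) *If $\rho_n/\sqrt n\to\infty$, each of them has $\liminf\mathrm{ARE}(V)\ge\Lambda$.*

Thus the delete-1 jackknife of Theorem 1 is asymptotically optimal in a much wider class. No scheme of the form (3.1) improves on it if all its refitted estimators have root mean square error $o(n^{-1/4})$. The threshold here does not depend on $m$. The exponents in Theorem 2 describe how many observations can be packed into an efficient subsample, given that its effective size must stay small.

PROOF OF THEOREM 3. (i) Choose $s\to\infty$ with $\rho_n=o(s)$ and $s=o(\sqrt n)$, and put $r=\lceil s/\delta\rceil$. Up to constants, the quantities (2.11) are
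$$\delta,\quad\delta,\quad\frac s{n\delta^2},\quad\frac1\delta\sqrt{\frac{\log n}n},\quad\frac{s\,\varphi_1(\delta)}{\sqrt n},\quad\frac{s\,\delta^2\varphi_3(\delta)}{\sqrt n}.$$
All tend to $0$ if $\delta\to0$ slowly enough. The subsamples of Lemma 5 then have effective size $k/\operatorname{tr}L_S^{-1}\ge cs\ge\rho_n$.

(ii) and (iii). Lemma 1 holds for (3.1), with integrals in place of sums over $S$. When $L_n=nI$, we have $\rho(W)=k/\|B\|^2$ in the notation of Lemma 3. That lemma therefore gives
$$D(A)\le C\,\frac{\sqrt n}{\rho_n}\,\sqrt n\,\operatorname{tr}(APA').$$
Integrating yields (2.10) with $T=P$ and with $\sqrt n/\rho_n$ in place of $r_*/r$. Since $P$ has bounded rank, $\|P\|=O(1)$ and $\operatorname{tr}P=o(\sqrt n)$. The arguments following (2.10) apply without change. □

REMARK 1. The results concern the whole dispersion matrix. For one linear combination chosen in advance, Liu and Singh (1992) give a delete-1 jackknife with weights tailored to that combination. Theorem 2(ii) shows that a single set of weights on large subsamples cannot be efficient for all combinations at once. The construction in Lemma 5 serves to locate the threshold. It is not offered as a practical substitute for the classical bootstrap.

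REMARK 2. Some questions remain open. When $r/r_*$ has a finite positive limit, type E is impossible, but we have not determined the smallest limiting value of $\mathrm{ARE}(V)$. Does it increase continuously from $1$ to $\Lambda$ as that limit grows? The exponents in Theorem 2 also rely on the fact that thin slabs contain few design points. What replaces them for factorial designs, where one hyperplane may contain a fixed fraction of the observations?
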